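\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Small-Gain Convergence Proof for Trust-Screened Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized federated learning, clients take gradient steps at different points, and a convergence proof must control how far apart those points drift. The usual proofs derive a recursion for the squared drift from Young's inequality and then sum it over time. We give a shorter proof of the main theorem of Vaishnav et al.\ on the trust-screened protocol DMTT. We measure the whole run in a single Hilbert norm, taken over clients, rounds, and randomness. In this norm the drift is bounded by one use of the triangle inequality, and the descent step is a difference of squares. The proof needs no auxiliary lemmas, no Young's inequality, and no geometric series. It allows twice the original stepsize and lowers the three constants in the bound from $(4,2,64)$ to $(2,1,16)$.
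\end{abstract}

\section{Introduction}

Decentralized federated learning trains models without a server. Each client takes a stochastic gradient step on its own data and then averages its model with those of a few peers. In a mobile network these peers change from round to round, and some may be malicious. The DMTT protocol of Vaishnav, Rangwala, Beikmohammadi, Magn\'usson, and Buyya~\cite{dmtt} therefore screens peers before averaging. Their main theorem~\cite[Theorem~1]{dmtt} treats perfect screening, in which case the protocol is decentralized stochastic gradient descent (SGD) with time-varying mixing matrices. It bounds the mean squared gradient at the average model for smooth nonconvex objectives.

The difficulty is a feedback loop. Errors in the local gradients push the models apart, and models that are far apart have larger gradient errors. Existing proofs follow this loop round by round, through a recursion for the squared consensus error. Squaring creates cross terms, which are removed by Young's inequality with a tuned parameter. The recursion must then be summed.

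However, the theorem concerns only an average over rounds, so no round-by-round bound is needed. If the run is treated as one vector, delaying it by a round cannot increase its norm. The same number then appears on both sides of the mixing inequality, and we solve for it. Table~\ref{tab:compare} compares this argument with the original proof and with that of Le Bars et al.~\cite{lebars}, the simplest earlier proof of such a bound that we know.

\begin{table}[t]
\centering
\caption{Steps used to control the consensus error}
\label{tab:compare}
\begin{tabular}{@{}p{0.56\columnwidth}ccc@{}}
\toprule
\textbf{Step} & \cite{dmtt} & \cite{lebars} & \textbf{Here} \\
\midrule
Young's inequality with a tuned parameter & yes & yes & no \\
Further splitting of squared sums & yes & yes & no \\
Summing a recursion over time & yes & yes & no \\
Absorbing a gradient term into the descent & yes & no & no \\
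Solving one linear inequality for the error & yes & no & yes \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A short proof at full strength.} We prove the main theorem of~\cite{dmtt} under the same hypotheses, with smaller constants and a larger stepsize range. Appendix~\ref{app:main} contains the entire proof.
\item \textbf{Two refinements by the same argument.} A few more lines give the sharper dependence on gradient noise, or allow networks that mix only over windows of several rounds. Both refinements are mentioned without proof in~\cite{dmtt}. The rates are known~\cite{koloskova}, and our contribution is their derivation.
\end{enumerate}

\section{Related Work}

\paragraph{Nonconvex decentralized SGD}
Lian et al.~\cite{lian} proved linear speedup for a fixed mixing matrix. Koloskova et al.~\cite{koloskova} handled changing topologies, local updates, and weaker noise and heterogeneity conditions. Takezawa et al.~\cite{takezawa} recently refined the noise term for a fixed symmetric matrix by using its whole spectrum. These analyses pair a consensus estimate with a descent estimate for the average model. We keep that division. Our descent step is the standard one of Ghadimi and Lan~\cite{ghadimi}, applied to the average as in~\cite{lian} and summed over time at the outset.

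\paragraph{Consensus bounds free of the global gradient}
Mixing does not see a vector that all clients share, so the global gradient can be subtracted before the consensus error is estimated. This observation underlies Lemma~2 of Yu et al.~\cite{yu} and the consensus lemma of Le Bars et al.~\cite[Lemma~3]{lebars}, and we borrow it. The latter work is the closest to ours. It assumes smooth sample losses and a weaker, neighborhood-level heterogeneity bound. For $\eta\le p/(8L)$, it applies Young's inequality and a second splitting to obtain a recursion with factor $1-p/4$ for the squared consensus error. Our proof replaces both the derivation and the summation of that recursion by the single display~\eqref{eq:loop}.

\paragraph{Norms on trajectories}
Bounding a feedback loop through norms of whole sequences is the small-gain method of control theory. For deterministic gradient tracking, Xu et al.~\cite{xu} used square-summed error sequences, and Nedi\'c et al.~\cite{nedic} used weighted supremum norms, including over windows of rounds. Larsson and Michelusi~\cite{larsson} simplified the strongly convex theory of decentralized gradient descent with contractions and root-mean-square estimates. Alghunaim~\cite{alghunaim} treated window mixing in stochastic gradient tracking by constructing a time-varying norm. The method is thus not new. Our addition is to apply it to nonconvex decentralized SGD in the norm that the theorem itself bounds, so that one inner product serves for both consensus and descent.

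\section{Problem Formulation}

\subsection{Clients and Objective}

As in~\cite{dmtt}, we fix one component of $N$ honest clients that perfect screening has separated from the rest of the network. Client $i$ has an objective $F_i:\mathbb R^d\to\mathbb R$ and a model $\theta_i^t$. Write
\[
f=\frac1N\sum_{i=1}^N F_i,\qquad
\bar\theta^t=\frac1N\sum_{i=1}^N\theta_i^t,\qquad
f^\star=\inf_x f(x).
\]
We take $f^\star>-\infty$, since the bounds are otherwise vacuous.

\subsection{Screened Dynamics}

Let $\Theta^t,G^t\in\mathbb R^{N\times d}$ have as rows the models $\theta_i^t$ and their stochastic gradients $g_i^t$. With perfect screening, one local step per round, and stepsize $\eta$, the protocol is
\begin{equation}
\label{eq:update}
\Theta^{t+1}=W^t(\Theta^t-\eta G^t).
\end{equation}
Put $J=\frac1N\mathbf 1\mathbf 1^\top$, and let $U^t=(I-J)\Theta^t$ be the consensus error.

Let $\mathcal F^t$ be the history before the samples of round $t$ are drawn. Because DMTT chooses weights after inspecting the updated models, we allow $W^t$ to depend on these samples. The conditions on $W^t$ below are required for every realization.

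\section{Convergence Analysis}

This section states the results. Their proofs are in the appendices.

\subsection{Standing assumptions}

These are Assumptions~1--5 of~\cite{dmtt}, with $\tau$ in place of $\tau_{\mathrm{scr}}$.

\paragraph*{Assumption 1: Smoothness}
Every $\nabla F_i$ is $L$-Lipschitz, where $L>0$.

\paragraph*{Assumption 2: Gradient noise}
Given $\mathcal F^t$, the vectors $g_i^t-\nabla F_i(\theta_i^t)$, $1\le i\le N$, are independent, have mean zero, and have mean squared norm at most $\sigma^2$.

\paragraph*{Assumption 3: Double stochasticity}
Every $W^t$ has nonnegative entries, and its rows and columns sum to one.

\paragraph*{Assumption 4: Contraction}
For some $p\in(0,1]$, all $t$, and all $X\in\mathbb R^{N\times d}$ with $JX=0$,
\[
\|(W^t-J)X\|_F^2\le(1-p)\|X\|_F^2 .
\]

\paragraph*{Assumption 5: Heterogeneity}
For some $\tau\ge0$ and all $x\in\mathbb R^d$,
\[
\frac1N\sum_{i=1}^N\|\nabla F_i(x)-\nabla f(x)\|^2\le\tau^2 .
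\]

\begin{remark}[Independence across clients]
In~\cite{dmtt}, independence is invoked in the proof of Lemma~3 but is not listed in Assumption~2. We list it because the theorem fails for arbitrarily correlated noise. Take $N=8$, $F_i(x)=x^2/2$, $W^t=J$, and $\eta=1/512$, and in each round give all clients the same fresh random sign as noise. The mean squared gradient tends to $\eta/(2-\eta)>\eta/2$, while the bound of~\cite{dmtt} tends to $\eta/4+64\eta^2=3\eta/8$.
\end{remark}

\subsection{Main theorem under perfect screening}

\begin{theorem}[Convergence under perfect screening]
\label{thm:main}
Let Assumptions~1--5 hold, let all clients start from the same point $\bar\theta^0$, and let $0<\eta\le p/(4L)$. Then, for every $T\ge1$, the iteration~\eqref{eq:update} satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta^t)\|^2
\le{}&\frac{2(f(\bar\theta^0)-f^\star)}{\eta T}+\frac{L\eta\sigma^2}{N}\\
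&+\frac{16L^2\eta^2(\tau^2+\sigma^2)}{p^2}.
\end{aligned}
\end{equation}
\end{theorem}

Theorem~1 of~\cite{dmtt} is this inequality with constants $4,2,64$ in place of $2,1,16$, restricted to $\eta\le p/(8L)$. It follows at once.

\begin{remark}[Interpretation of the stepsize]
Mixing converts gradient error into consensus error with gain at most $2\eta/p$. Smoothness converts consensus error back into gradient error with gain at most $L$. The stepsize condition says that the product of these gains is at most $1/2$.
\end{remark}

\subsection{Two refinements}

Theorem~\ref{thm:main} does not depend on the following corollaries. The first recovers the dependence on $p$ found in~\cite{koloskova}.

\begin{corollary}[Sharper noise term]
\label{cor:noise}
Under the hypotheses of Theorem~\ref{thm:main}, the last term of~\eqref{eq:main} can be replaced by
\[
(1-p)L^2\eta^2\Big(\frac{16\tau^2}{p^2}+\frac{4\sigma^2}{p}\Big).
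\]
\end{corollary}

The second allows the graph of each individual round to be disconnected.

\begin{corollary}[Mixing over windows]
\label{cor:window}
Fix an integer $K\ge1$, and require Assumption~4 only of the products $W^{t+K-1}\cdots W^t$, $t\ge0$. Then Theorem~\ref{thm:main} holds with $p/K$ in place of $p$, both in the stepsize condition and in~\eqref{eq:main}.
\end{corollary}

\section{Conclusions and Future Work}

The convergence of DMTT under perfect screening follows from two inequalities in one Hilbert space. Measuring the consensus error over the whole run removes the recursion used in earlier proofs and improves the constants of~\cite{dmtt}. We have not addressed whether the protocol achieves perfect screening, nor the bound for imperfect screening in~\cite[Proposition~1]{dmtt}. A natural next question is whether an equally short argument covers weights that are only row-stochastic.

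\appendices

\section{Proof of Theorem 1 (Perfect screening)}
\label{app:main}

\begin{proof}
For sequences $X=(X^0,\dots,X^{T-1})$ of random $N\times d$ matrices, use the inner product
\[
\langle X,Y\rangle_T=\frac1{NT}\sum_{t=0}^{T-1}\mathbb E\operatorname{tr}\big((X^t)^\top Y^t\big)
\]
and its norm $\|\cdot\|_T$. Acting termwise, $J$ is an orthogonal projection. All norms below are finite, because $T$ is finite, the weights are bounded, the gradients grow at most linearly, and the noise has finite variance.

\paragraph*{Step 1: Splitting the gradient}
Write $G=A+D+H+Z$ (global gradient, drift, heterogeneity, and noise), with rows
\begin{align*}
A_i^t&=\nabla f(\bar\theta^t), &
D_i^t&=\nabla F_i(\theta_i^t)-\nabla F_i(\bar\theta^t),\\
H_i^t&=\nabla F_i(\bar\theta^t)-\nabla f(\bar\theta^t), &
Z_i^t&=g_i^t-\nabla F_i(\theta_i^t).
\end{align*}
The left side of~\eqref{eq:main} is $\|A\|_T^2$, and we have $JA=A$ and $JH=0$. By Assumption~2, $Z$ and $JZ$ are orthogonal to every sequence whose $t$-th term is $\mathcal F^t$-measurable, such as $H$, $A$, and $JD$. Put $s=\sqrt{\tau^2+\sigma^2}$. Assumptions~1, 2, and~5 then give
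\[
\|D\|_T\le L\|U\|_T,\quad
\|H+Z\|_T\le s,\quad
\|JZ\|_T^2\le\frac{\sigma^2}{N}.
\]

\paragraph*{Step 2: Consensus}
By Assumption~3, $JW^t=J$, and $W^t-J$ annihilates matrices with equal rows, such as $J\Theta^t$ and $A^t$. Hence~\eqref{eq:update} gives
\begin{equation}
\label{eq:U}
U^{t+1}=(W^t-J)\big(U^t-\eta(G^t-A^t)\big).
\end{equation}
By Assumption~4, $W^t-J=(W^t-J)(I-J)$ has operator norm at most $\sqrt{1-p}\le1-p/2$. Since $U^0=0$, the norm of $U$ is at most that of $(U^1,\dots,U^T)$. Therefore
\begin{equation}
\label{eq:loop}
\begin{aligned}
\|U\|_T&\le\sqrt{1-p}\,\|U-\eta(D+H+Z)\|_T\\
&\le(1-p/2+\eta L)\|U\|_T+\eta s .
\end{aligned}
\end{equation}
As $\eta L\le p/4$, this says that $\|U\|_T\le4\eta s/p$.

\paragraph*{Step 3: Descent}
By Assumption~3, $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$, where $\bar g^t$ is the common row of $JG^t$. Since $f$ is $L$-smooth,
\[
f(\bar\theta^{t+1})\le f(\bar\theta^t)-\eta\langle\nabla f(\bar\theta^t),\bar g^t\rangle+\tfrac{L\eta^2}{2}\|\bar g^t\|^2 .
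\]
Sum over $t<T$, use $f(\bar\theta^T)\ge f^\star$, and take expectations. Then substitute the orthogonal decomposition $JG=(A+JD)+JZ$ and use $L\eta\le1$:
\begin{align}
&\frac{2(f(\bar\theta^0)-f^\star)}{\eta T}
\ge2\langle A,JG\rangle_T-L\eta\|JG\|_T^2\notag\\
&\qquad\ge2\langle A,A+JD\rangle_T-\|A+JD\|_T^2-L\eta\|JZ\|_T^2\notag\\
&\qquad=\|A\|_T^2-\|JD\|_T^2-L\eta\|JZ\|_T^2 .
\label{eq:descent}
\end{align}
Inserting $\|JZ\|_T^2\le\sigma^2/N$ and $\|JD\|_T\le L\|U\|_T\le4L\eta s/p$ gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Corollary 1 (Sharper noise term)}

\begin{proof}
Let $u=\|U\|_T$. Square the first line of~\eqref{eq:loop}. The noise $Z$ is orthogonal to $U-\eta(D+H)$, so
\begin{align*}
u^2&\le\big((1-\tfrac p4)u+\sqrt{1-p}\,\eta\tau\big)^2+(1-p)\eta^2\sigma^2\\
&\le(1-\tfrac p4)u^2+(1-p)\eta^2\big(\tfrac4p\tau^2+\sigma^2\big).
\end{align*}
The second line is convexity of the square with weights $1-p/4$ and $p/4$. Solve for $u^2$, and use $\|JD\|_T\le Lu$ in~\eqref{eq:descent}.
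\end{proof}

\section{Proof of Corollary 2 (Mixing over windows)}

\begin{proof}
Steps~1 and~3 and identity~\eqref{eq:U} do not use Assumption~4, so only the bound on $\|U\|_T$ changes. Put $R=G-A$, and set $U^t=R^t=0$ for $t<0$. Apply~\eqref{eq:U} $K$ times, stopping early if $U^0=0$ is reached. The matrices that arise are
\[
(W^{t-1}-J)\cdots(W^{t-k}-J)=W^{t-1}\cdots W^{t-k}(I-J).
\]
They have operator norm at most $1$ by double stochasticity, and at most $\sqrt{1-p}$ when $k=K$. Thus
\[
\|U^t\|_F\le\sqrt{1-p}\,\|U^{t-K}\|_F+\eta\sum_{k=1}^K\|R^{t-k}\|_F .
\]
A delay does not increase $\|\cdot\|_T$, so Minkowski's inequality and Step~1 give
\[
\|U\|_T\le(1-p/2)\|U\|_T+K\eta\big(L\|U\|_T+s\big).
\]
For $\eta\le p/(4KL)$ this yields $\|U\|_T\le4K\eta s/p$, and~\eqref{eq:descent} completes the proof.
\end{proof}

\end{document}
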